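# Optimal Centrality Estimation from Sampled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

How accurately can a survey of some households recover the centrality of all? Consider a connected, undirected, unweighted network with average degree $\bar d$, largest eigenvalue $\lambda$, and relative spectral gap $\delta$, in which an interview reveals every link of one household. I give an adaptive sampling design and an estimator of eigenvector centrality whose Euclidean error, at any fixed sampling fraction, is
$$O_p\Big(\frac{\sqrt{\bar d}}{\lambda}+\frac{\bar d}{\delta\lambda^2}\Big).$$
The method needs no further assumption on the network and no knowledge of the three parameters. For a fixed sampling fraction below one, no adaptive design attains a better worst-case rate, over a parameter range that covers all feasible values up to constant factors. The result improves the rate $\bar d/(\gamma\delta\lambda)$ of Xu (2026), where $\gamma$ is the spectral gap of the random walk. It also improves the rate $\sqrt{\bar d}/(\delta\lambda)$ that column sampling with known degrees delivers up to logarithms. Finally, Xu's rate holds for Xu's own design and estimator without either of the two conditions under which it was proved.

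**Keywords:** Eigenvector Centrality, Adaptive Sampling, Minimax Rates

## 1 Introduction

Eigenvector centrality helps predict how far information travels from a household (Banerjee et al., 2013) and tells a planner where to intervene (Galeotti et al., 2020). It depends on every link, while network surveys are expensive (Breza et al., 2020) and often reach only part of the population. This paper determines how much accuracy a given number of interviews can buy when the network is arbitrary.

The starting point is Xu (2026), who interviews a fraction $\alpha$ of the $n$ households along a random walk and sets the unobserved links to zero. Xu's main theorem bounds the error by $O_p(r_n)$, where $r_n=\bar d/(\alpha\gamma\delta\lambda)$. It assumes that $r_n\log n\to0$ and that the arithmetic and harmonic mean degrees are comparable. The guarantee therefore requires very unequal degrees, and it deteriorates when the network has a bottleneck.

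I prove three results for connected, undirected, unweighted networks, with the same interviews and the same budget. First, for fixed $\alpha$, a different design and estimator attain the rate $\sqrt{\bar d}/\lambda+\bar d/(\delta\lambda^2)$ on every such network (Theorem 1). The ratio of this rate to $r_n$ is at most $3\gamma/\sqrt{\bar d}$. The estimator is consistent whenever $\delta\lambda^2/\bar d\to\infty$, in particular whenever the difference between the two largest eigenvalues diverges. Second, for fixed $\alpha<1$ and over the parameter range (6), both terms of the rate are unavoidable for any adaptive design and estimator (Theorem 2). Third, Xu's estimator has mean squared error at most $106\,r_n^2$ under Xu's design, with no side conditions (Theorem 3).

The closest results outside econometrics concern column sampling, since an interview reveals one column of the adjacency matrix $A$. Bhattacharjee et al. (2026) sample $\tilde O(\epsilon^{-2}\log^4n)$ columns in proportion to their squared norms and obtain a top eigenvector with residual $\epsilon\|A\|_F$. For a network the squared norms are the degrees, which a surveyor does not know. If they were known, the Davis–Kahan theorem would turn this guarantee into an error of $\sqrt{\bar d}/(\delta\lambda)$ times a power of $\log n$. Theorem 1 removes the logarithms and divides only the *square* of $\sqrt{\bar d}/\lambda$ by the gap. Consistency then needs $\delta\gg\bar d/\lambda^2$ in place of $\delta\gg\sqrt{\bar d}/\lambda$.

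Menand and Waingarten (2026) approximate the top Rayleigh quotient of a bounded-entry matrix. Their lower bound and that of Bhattacharjee et al. concern criteria that do not involve the gap. Swartworth and Woodruff (2025) obtain a faster rate for positive semidefinite matrices, a class that contains no nonzero adjacency matrix. Within the literature on sampled networks, Ruggeri and De Bacco (2020) propose a heuristic design, while Breza et al. (2023) and Sun and Zhang (2026) rely on models of link formation.

Several ingredients are borrowed. Inverse probability weights go back to Horvitz and Thompson (1952), squared-norm sampling to Frieze et al. (2004), and leverage sampling to Drineas et al. (2008). The weighting of links, which can be negative when both ends are sampled, adapts the edge-count estimators of Klusowski and Wu (2018). Discarding candidates in rounds with shrinking budgets follows the median elimination algorithm of Even-Dar et al. (2006), applied here to subspaces.

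Section 2 describes the setting. Section 3 presents the design and its rate. Section 4 states the lower bound, Section 5 returns to the random walk, and Section 6 discusses what remains open. All proofs are in Appendix A.

## 2 Set-up

### 2.1 Data structure

The network $G$ is a fixed connected simple graph on a known roster $V=\{1,\dots,n\}$, with $n\ge2$. Its adjacency matrix $A$ has columns $a_j$. The degrees are $d_j=\|a_j\|_2^2$, with average $\bar d$. The eigenvalues of a symmetric matrix $R$ are $\lambda_1(R)\ge\lambda_2(R)\ge\cdots$. Put $\lambda:=\lambda_1(A)$ and $\delta:=1-\lambda_2(A)/\lambda$. I use the standard facts
$$\|A\|_{\rm op}=\lambda,\qquad 1\le\bar d\le\lambda\le n,\qquad \max_jd_j\le\lambda^2\le n\bar d,\qquad 0<\delta\le2 .$$

As in Xu (2026, Assumption 1), interviewing household $j$ reveals $a_j$, and drawing it again costs nothing. An *adaptive design* with sampling fraction $\alpha\in(0,1]$ chooses each household from the earlier answers and a random seed, and interviews at most $\lceil\alpha n\rceil$ households. The *record* consists of the seed and the answers. An estimator is any function of the record.

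### 2.2 Estimand and benchmark

The estimand is the eigenvector centrality $v$, the positive unit vector with $Av=\lambda v$.

The benchmark is Xu's *sequential sampling*. A simple random walk $H_0,H_1,\dots$ with transition matrix $P$ starts from a uniform household. The sample $S$ consists of the first $\lceil\alpha n\rceil$ distinct households it visits. The plug-in estimator $\hat v$ is the nonnegative unit top eigenvector of the matrix $\hat A_{ij}:=A_{ij}\mathbf 1\{i\in S\text{ or }j\in S\}$. With $\gamma:=1-\lambda_2(P)\in(0,2]$, Xu's rate is
$$r_n:=\frac{\bar d}{\alpha\gamma\delta\lambda}.\tag{1}$$

### 2.3 Challenge

Three obstacles stand in the way of a better rate. The first is the bias from imputing zeros. On the complete graph all households are equally central. Yet for any sample of size $\lceil\alpha n\rceil$ with fixed $\alpha<1$, the ratio of $\hat v$ at an unsampled household to $\hat v$ at a sampled one tends to $2\alpha/(\alpha+\sqrt{4\alpha-3\alpha^2})<1$.

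The second is variance. Inverse probability weights remove the bias, but they create relative noise of order $\sqrt{\bar d}/\lambda$, and a standard perturbation bound divides all of it by $\delta$.

The third is multiplicity. In a large network, sampling noise can make some unimportant region look the most central. Controlling all regions at once by a union bound costs a factor that grows with $n$.

## 3 Sampled network

### 3.1 Adaptive sampling design

The survey runs in waves, each with fresh randomization. Fix $\theta_0:=1/90$ and a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Functions act on symmetric matrices through their eigenvalues.

**Algorithm 3.1** (Wave)**.** The inputs are a share $\theta\in(0,1]$ and a *target* $Y\in\mathbb R^{n\times m}$ with $\|Y\|_{\rm op}\le1$ and rows $Y_j^\top$. Put $\mu:=\theta\alpha n$.

(i) ***Pilot.*** Draw each household $i$ independently $N_i^0\sim\mathrm{Poisson}(\mu/n)$ times and interview those drawn. Set $c_j:=1+\sum_iA_{ij}N_i^0$ and $c_+:=\sum_jc_j$.

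(ii) ***Draw.*** Set $p_j:=\mu\,(c_j/c_++\|Y_j\|_2^2/m)$. Draw each household $j$ independently $N_j\sim\mathrm{Poisson}(p_j)$ times and interview those drawn. Let $W:=\mathrm{diag}(N_j/p_j)$.

(iii) ***Report.*** Return
$$\hat L:=nc_+/\mu^2,\qquad M:=AWA,\qquad \hat B:=Y^\top(WA+AW-WAW)Y .$$

All three outputs use only the links of interviewed households. Since $\sum_j\|Y_j\|_2^2\le m$, the Poisson means in a wave total at most $3\mu$.

The next algorithm searches for a vector with a large Rayleigh quotient for $Y^\top AY$.

**Algorithm 3.2** (Elimination)**.** The inputs are a target $Y$ with $m$ columns and a number $\hat L>0$. Start with $Q=I_m$ and $\theta=\theta_0$. While $Q$ has $m'\ge32$ columns, perform a *round*, consisting of steps (i) to (iii).

(i) ***Survey.*** Set $\rho:=\theta^{-3/2}\big(m'\hat L/(\alpha n)\big)^{1/2}$ and $\rho_j:=16^j\rho$. Let $J\ge0$ be the least integer with $\rho_J\ge n$. For $j=0,\dots,J$, run a wave with target $YQ$ and share $2^{-j}\theta$ to obtain $\hat B_j$.

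(ii) ***Filter.*** Set $q:=\lfloor m'/32\rfloor$ and $b:=\lambda_q(\hat B_0)$. Let $U$ be the span of the top $q$ eigenvectors of $\hat B_0$. For $j\ge1$ set $F_j:=f_j(\hat B_j)$, where $f_j(t):=\chi(3+(t-b)/\rho_j)$.

(iii) ***Reduce.*** Let the columns of $X$ be an orthonormal basis of $U+F_J\cdots F_1U$. Replace $Q$ by $QX$ and $\theta$ by $\theta/2$.

After the last round, run one wave with target $YQ$ and share $\theta$. Let $\hat\beta$ be the top eigenvalue of its $\hat B$, with unit eigenvector $\hat x$. Return $\hat\beta$ and $x:=Q\hat x$.

**Algorithm 3.3** (Adaptive sampling)**.**

(i) ***Start.*** Run a wave with share $\theta_0$ and target $0\in\mathbb R^{n\times1}$. Its $\hat L$ is the input to every elimination below.

(ii) ***Scale.*** Run elimination on an orthonormal basis of the range of that wave's $M$. Call the returned value $\hat\lambda$.

(iii) ***Compress.*** Run a new wave with share $\theta_0$ and target $0$. From its $M$ form $T:=\chi(8M/\hat\lambda^2)$. Let $X$ have $\max\{2,\operatorname{rank}T\}$ orthonormal columns whose span contains the range of $T$. Put $Y:=TX$.

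(iv) ***Search.*** Run elimination on $Y$ to obtain $(\hat\beta_1,x)$. Run it on $YX_\perp$, where the columns of $X_\perp$ are an orthonormal basis of $x^\perp$, to obtain $\hat\beta_2$.

(v) ***Refine.*** Run a wave with share $\theta_0$ and target $Y$. Set
$$\varphi(t):=\chi\Big(\frac{3(t-\hat\beta_2)}{\hat\beta_1-\hat\beta_2}\Big),\qquad z:=X\varphi(\hat B)x .$$
Return $\check v:=|z|/\|z\|_2$, with entrywise absolute values, and $\check\lambda:=\hat\beta_1$.

If a step is undefined or would exceed the budget, the survey stops and returns $\check v=\mathbf 1/\sqrt n$. It sets $\check\lambda=0$ if $\hat\beta_1$ has not been computed.

### 3.2 Overview of analysis

Define
$$L:=\frac{\bar d}{\alpha}+\frac1{\alpha^2},\qquad \varepsilon:=\frac{\sqrt L}{\lambda},\qquad s_n:=\varepsilon+\frac{\varepsilon^2}{\delta}.\tag{2}$$
The pilot supplies approximate degree weights without a random walk, which is why $\gamma$ does not appear. The two matrices from a wave have errors
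$$M-A^2=A(W-I)A,\qquad Y^\top AY-\hat B=Y^\top(W-I)A(W-I)Y.\tag{3}$$
The first error is linear in the sampling noise and has relative size $\varepsilon$. The design uses $M$ only to discard directions whose eigenvalues are small in absolute value. These are separated from $\lambda$ by a constant relative gap, so the linear error is never divided by $\delta$ (Lemma 6).

The second error is purely quadratic in the noise. It has mean zero because $A$ has zero diagonal, and on the compressed space it has relative size $\varepsilon^2$. The design uses $\hat B$ to separate $v$ from its close competitors.

Elimination deals with multiplicity. Each round divides the dimension by at least $16$ and the budget by $2$, and it loses little of the top eigenvalue in expectation (Lemma 4). The losses decline geometrically, so their sum carries no logarithm.

### 3.3 Main result

**Theorem 1** (Rate of convergence)**.** *For every $\eta>0$ there is a constant $K_\eta$ such that, for every connected network and every $\alpha\in(0,1]$, Algorithm 3.3 satisfies*
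$$\mathbb P\big(\|\check v-v\|_2>K_\eta s_n\big)\le\eta .$$
*In particular, for fixed $\alpha$ and any sequence of connected networks,*
$$\|\check v-v\|_2=O_p\Big(\frac{\sqrt{\bar d}}{\lambda}+\frac{\bar d}{\delta\lambda^2}\Big).\tag{4}$$
*Moreover, $\check\lambda-\lambda=O_p(L/\lambda)$ along any sequence with $\varepsilon\to0$, whatever the spectral gap.*

The ratio of the rate in (4) to the benchmark (1) is
$$\alpha\gamma\Big(\frac{\delta}{\sqrt{\bar d}}+\frac1\lambda\Big)\le\frac{3\gamma}{\sqrt{\bar d}}.\tag{5}$$
It is always bounded. It vanishes if $\bar d\to\infty$, if $\gamma\to0$, or if $\delta\to0$ and $\lambda\to\infty$.

Since $\bar d\le\lambda$, the rate in (4) is at most $\lambda^{-1/2}+1/(\lambda-\lambda_2(A))$. When $\delta$ is bounded away from zero, $\check v$ is therefore consistent as soon as the largest degree diverges, however slowly. This covers networks whose degrees diverge and are all of the same order, where $r_n$ does not tend to zero.

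## 4 Lower bound

Let $\mathcal G(n,d_0,\lambda_0,\delta_0)$ be the class of connected networks on $V$ with $\bar d\le d_0$, $\lambda\ge\lambda_0$, and $\delta\ge\delta_0$.

**Theorem 2** (Optimality)**.** *Fix $\alpha\in(0,1)$. There are constants $c_0,C_0>0$, depending only on $\alpha$, with the following property. Suppose*
$$C_0\le d_0\le\lambda_0\le\sqrt{nd_0}/C_0,\qquad 0<\delta_0\le1/C_0.\tag{6}$$
*Then for every adaptive design with sampling fraction $\alpha$ and every estimator $\tilde v$, some network in $\mathcal G(n,d_0,\lambda_0,\delta_0)$ satisfies*
$$\mathbb P\Big(\|\tilde v-v\|_2\ge c_0\min\Big\{1,\ \frac{\sqrt{d_0}}{\lambda_0}+\frac{d_0}{\delta_0\lambda_0^2}\Big\}\Big)\ge\frac12 .$$

Every connected network has $1\le\bar d\le\lambda\le\sqrt{n\bar d}$ and $\delta\le2$, so (6) is the feasible range up to constant factors. On this range, Theorems 1 and 2 identify the minimax rate. They also give the exact threshold: along sequences satisfying (6), *uniformly consistent estimation over the class is possible if and only if $\delta_0\lambda_0^2/d_0\to\infty$.*

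The hard networks consist of many weakly connected communities. Unobserved links make the position of a household within its community uncertain, which produces the first term. They also make the weight of each community uncertain, which produces the second.

## 5 Sequential sampling

Sequential sampling is much simpler to run than Algorithm 3.3. Its guarantee turns out to need neither part of Xu's Assumption 2.

**Theorem 3** (Plug-in estimator)**.** *For every connected network and every $\alpha\in(0,1]$, the plug-in estimator under sequential sampling satisfies*
$$\mathbb E\|\hat v-v\|_2^2\le106\,r_n^2 .$$

The logarithmic condition disappears because, whichever links are deleted, the second eigenvalue stays at least $\delta\lambda/2$ below $\lambda$. The degree-balance condition disappears because, when $r_n\le1$, the first half of the walk brings it close enough to stationarity.

## 6 Conclusion

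At a fixed sampling fraction below one and on the range (6), the best attainable accuracy for eigenvector centrality is determined by $\bar d$, $\lambda$, and $\delta$. Degree heterogeneity and fast mixing are not needed.

These results concern rates. Algorithm 3.3 may use on the order of $\log^2n$ waves, and its constants are large, so I make no claim about its performance in villages of a few hundred households. Two questions remain open here: whether a bounded number of waves attains the same rate, and what the optimal dependence on $\alpha$ is as $\alpha\to0$.

## A Proofs

The letter $C$ denotes absolute constants, and $\|z\|_{L^2}:=(\mathbb E\|z\|_2^2)^{1/2}$. Auxiliary symbols are local to each subsection.

I use two standard facts about a symmetric matrix $R$ with unit top eigenvector $u$. The first is the residual form of the theorem of Davis and Kahan (1970), as in Xu (2026, Lemma 5). For a unit vector $w$ and $\nu>\lambda_2(R)$,
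$$\min_\pm\|w\pm u\|_2\le\frac{\sqrt2\,\|(R-\nu I)w\|_2}{\nu-\lambda_2(R)}.\tag{7}$$
The second is Ky Fan's inequality: $x^\top Rx+y^\top Ry\le\lambda_1(R)+\lambda_2(R)$ for orthonormal $x,y$.

### A.1 Moments of a wave

The share and target are fixed in this subsection. Put $\tau_j:=d_j/p_j$ and $\Delta:=M-A^2$.

**Lemma 1** (Pilot)**.** *For all $j$, all $K>0$, and all integers $k\ge1$,*
$$\mathbb E\hat L\le\frac L{\theta^2},\qquad \mathbb E\frac L{\hat L}\le2,\qquad \mathbb E\tau_j\le\frac L{\theta^2},\qquad \mathbb E\big[\tau_j^k\mathbf 1\{\hat L\le KL\}\big]\le k!\,(KL)^k .$$

*Proof.* Since $c_+=n+\sum_id_iN_i^0$, we have $\mathbb E\hat L=n^2/\mu^2+n\bar d/\mu\le L/\theta^2$.

The variable $c_j-1$ is Poisson with mean $\nu_j:=\mu d_j/n$. Summing the Poisson series gives $\mathbb E[1/(c_j(c_j+1)\cdots(c_j+k-1))]\le\nu_j^{-k}$, and the product in the denominator is at most $k!\,c_j^k$. Hence $\zeta_j:=\nu_j/c_j$ satisfies $\mathbb E\zeta_j^k\le k!$. Because $p_j\ge\mu c_j/c_+$, we have $\tau_j\le\hat L\zeta_j$. This proves the fourth bound.

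A Poisson variable $N$ satisfies $\mathbb E[Nh(N)]=\mathbb EN\,\mathbb Eh(N+1)$. Since $\zeta_j$ is nonincreasing in $N_i^0$, it follows that $\mathbb E[N_i^0\zeta_j]\le\mathbb EN_i^0\,\mathbb E\zeta_j$. Thus $\mathbb E\tau_j\le\mathbb E\hat L\,\mathbb E\zeta_j\le L/\theta^2$.

Finally, $\hat L\ge n^2/\mu^2\ge\alpha^{-2}$, and the Cauchy–Schwarz inequality gives
$$\frac{\bar d}{\alpha\hat L}\le\frac{\sum_j\nu_j}{c_+}\le\frac{\sum_j\nu_j\zeta_j}{\sum_j\nu_j}.$$
The right side has mean at most one, which proves the second bound. ∎

**Lemma 2** (Sampling errors)**.**

*(a) $\mathbb E\operatorname{tr}M=n\bar d$ and $\|\Delta v\|_{L^2}\le\lambda\sqrt L/\theta$.*

*(b) For every fixed $y\in\mathbb C^m$,*
$$\|(\hat B-Y^\top AY)y\|_{L^2}^2\le\frac{2mL}{\theta^3\alpha n}\|y\|_2^2 .$$

*(c) If $L\le\lambda^2$ and $K\ge1$, then for every fixed complex matrix $\Phi$,*
$$\big\|\mathbf 1\{\hat L\le KL\}\,\Delta\Phi\Delta v\big\|_{L^2}\le CK^{3/2}L\lambda^2\|\Phi\|_{\rm op}.$$

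*Proof.* Write $\mathbb E_0$ for expectation given the pilot. Under it the variables $\xi_j:=N_j/p_j-1$ are independent and centered, with $\mathbb E_0\xi_j^2=1/p_j$ and $\operatorname{Var}_0(\xi_j^2)=2p_j^{-2}+p_j^{-3}$. The products $\xi_i\xi_j$ for $i<j$ are orthogonal. Hence, for fixed vectors $z_{ij}$,
$$\mathbb E_0\Big\|\sum_{i\ne j}\xi_i\xi_jz_{ij}\Big\|_2^2=\sum_{i<j}\frac{\|z_{ij}+z_{ji}\|_2^2}{p_ip_j}\le2\sum_{i\ne j}\frac{\|z_{ij}\|_2^2}{p_ip_j}.\tag{8}$$

(a) The trace identity follows from $\mathbb EW=I$. Since $\Delta v=\lambda\sum_j\xi_jv_ja_j$, we have $\mathbb E_0\|\Delta v\|_2^2=\lambda^2\sum_jv_j^2\tau_j$. Apply Lemma 1.

(b) Put $w:=Yy$. By (3) and $A_{ii}=0$, the error is $-\sum_{i\ne j}\xi_i\xi_jA_{ij}w_jY_i$. By (8) and $\|Y_i\|_2^2/p_i\le m/\mu$, its conditional second moment is at most $(2m/\mu)\sum_j|w_j|^2\tau_j$. Apply Lemma 1 and $\|w\|_2\le\|y\|_2$.

(c) Take $\|\Phi\|_{\rm op}\le1$ and put $\Psi:=A\Phi A$. Then $|\Psi_{jj}|\le d_j$ and $\sum_i|\Psi_{ij}|^2\le\lambda^2d_j$. Moreover,
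$$\lambda^{-1}\Delta\Phi\Delta v=\sum_{i\ne j}\xi_i\xi_j\Psi_{ij}v_ja_i+\sum_j\xi_j^2\Psi_{jj}v_ja_j .$$
By (8), the first sum has conditional second moment at most $2\sum_{i,j}\tau_i\tau_j|\Psi_{ij}|^2v_j^2/d_j$. The conditional mean of the second sum has squared norm at most $\lambda^2\sum_j\tau_j^2v_j^2$. Its conditional variance is at most $\sum_j(2d_j\tau_j^2+\tau_j^3)v_j^2$.

Multiply by $\mathbf 1\{\hat L\le KL\}$, which depends only on the pilot, and take expectations. Lemma 1, together with $2\tau_i\tau_j\le\tau_i^2+\tau_j^2$ and $d_j\le\lambda^2$, bounds the total by $CK^3(L^2\lambda^2+L^3)\le2CK^3L^2\lambda^2$. ∎

Suppose that $f$ is smooth and $f',f''\in L^2(\mathbb R)$. Then $f'(t)=\int e^{\mathrm ist}\phi(s)\,ds$ for some $\phi$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$[f]:=\int|\phi|\le C\big(\|f'\|_{L^2(\mathbb R)}+\|f''\|_{L^2(\mathbb R)}\big).$$
Replacing $f(t)$ by $f((t-b)/\rho)$ with $\rho>0$ divides $[f]$ by $\rho$. The next lemma uses a standard double operator integral (Birman and Solomyak, 2003).

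**Lemma 3** (Smooth functions)**.** *Let $B$ be a fixed symmetric matrix, $D$ a random symmetric matrix, and $y$ a random vector that may depend on $D$. Then*
$$\|(f(B+D)-f(B))y\|_{L^2}\le[f]\sup_{s\in\mathbb R}\|De^{\mathrm isB}y\|_{L^2}.$$

*Proof.* We have
$$f(B+D)-f(B)=\int\phi(s)\int_0^1e^{\mathrm is(1-t)(B+D)}De^{\mathrm istB}\,dt\,ds .$$
Indeed, between an eigenvector of $B+D$ with eigenvalue $a$ and one of $B$ with eigenvalue $a'$, this reduces to $f(a)-f(a')=(a-a')\int_0^1f'((1-t)a+ta')\,dt$. The left exponential is unitary, so Minkowski's inequality gives the claim. ∎

### A.2 Elimination

Here $\hat L$ is the fixed input of Algorithm 3.2, and $\kappa:=\max\{1,(2L/\hat L)^{1/2}\}$.

**Lemma 4** (One round)**.** *Condition on the history before a round and put $B:=(YQ)^\top A(YQ)$. The matrix $X$ of that round has between $1$ and $m'/16$ columns, and*
$$\mathbb E\big[\lambda_1(B)-\lambda_1(X^\top BX)\big]\le C\kappa^4\rho .$$

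*Proof.* The number of columns lies between $q$ and $2q$, which gives the first claim. Let $\beta:=\lambda_1(B)$, with unit eigenvector $u$. Put
$$H:=\beta I-B,\qquad D_j:=\hat B_j-B,\qquad g:=\beta-b,\qquad \ell:=\beta-\lambda_1(X^\top BX).$$
The matrices $D_j$ are independent. By Lemma 2(b), for fixed complex $y$,
$$\|D_jy\|_{L^2}\le\kappa3^j\rho\,\|y\|_2.\tag{9}$$

Let $F_0$ be the orthogonal projector onto $U$. Since $U$ lies in the range of $X$,
$$\lambda_1(X^\top BX)\ge\operatorname{tr}(F_0B)/q\ge b-\|D_0\|_F/\sqrt q .$$
Using (9) and $m'\le64q$, we obtain
$$\ell\le g+\|D_0\|_F/\sqrt q,\qquad \mathbb E\|D_0\|_F/\sqrt q\le8\kappa\rho.\tag{10}$$
This suffices on the event $g\le\rho$. Now condition on wave $0$ and suppose that $g>\rho$. Put $\omega:=\kappa+\|D_0u\|_2/\rho$. The vector $F_J\cdots F_0u$ lies in the range of $X$, and the aim is to compare it with $u$.

Let $h_j:=(I-F_j)u$, and note that $(\hat B_j-\beta I)u=D_ju$. For $j\ge1$, the function $1-f_j$ takes values in $[0,1]$ and vanishes above $b-\rho_j$. Hence $\|h_j\|_2\le\|D_ju\|_2/(g+\rho_j)$. Similarly,
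$$\|h_0\|_2\le\|D_0u\|_2/g\le2\|D_0u\|_2/(g+\rho_0).$$
Therefore
$$\sum_{j=0}^J\sqrt{g+\rho_j}\,\|h_j\|_{L^2}\le\sum_{j\ge0}\frac{2\omega3^j\rho}{\sqrt{\rho_j}}=8\omega\sqrt\rho.\tag{11}$$
The errors $e_j:=u-F_j\cdots F_0u$ satisfy $e_0=h_0$ and $e_j=h_j+F_je_{j-1}$. Each $F_j$ is a contraction, so (11) gives $\|e_j\|_{L^2}\le8\omega\sqrt{\rho/g}$.

Next put $\bar F_j:=f_j(B)$, $w_0:=h_0$, and $w_j:=h_j+(F_j-\bar F_j)e_{j-1}$ for $j\ge1$. Then
$$e_J=\sum_{j=0}^J\bar F_J\cdots\bar F_{j+1}w_j.\tag{12}$$
The vector $e_{j-1}$ is independent of $D_j$, and $[f_j]=[\chi]/\rho_j$. Lemma 3 and (9) give
$$\|(F_j-\bar F_j)e_{j-1}\|_{L^2}\le C\kappa\omega\,(3/16)^j\sqrt{\rho/g}.$$
Since $g+\rho_j\le2\cdot16^jg$, this and (11) yield
$$\sum_{j=0}^J\sqrt{g+\rho_j}\,\|w_j\|_{L^2}\le C\kappa\omega\sqrt\rho.\tag{13}$$

The matrices $\bar F_j$ are contractions that commute with $H$, and $f_{j+1}$ vanishes below $b-2\rho_{j+1}$. Hence, for $j<J$,
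$$\big\|(H+gI)^{1/2}\bar F_J\cdots\bar F_{j+1}\big\|_{\rm op}^2\le2g+2\rho_{j+1}\le32(g+\rho_j).$$
The last bound also holds for the empty product at $j=J$, because $\|H\|_{\rm op}\le2n\le2\rho_J$. By (12) and (13),
$$\mathbb E\big[e_J^\top(H+gI)e_J\mid\text{wave }0\big]\le C\kappa^2\omega^2\rho.\tag{14}$$

If $\|e_J\|_2\le1/2$, the test vector $u-e_J$ and the identity $Hu=0$ give $\ell\le4e_J^\top He_J$. Otherwise $g\le4g\|e_J\|_2^2$, and (10) applies. In every case,
$$\ell\le\rho+\|D_0\|_F/\sqrt q+4\cdot\mathbf 1\{g>\rho\}\,e_J^\top(H+gI)e_J .$$
Take expectations and use (10), (14), and $\mathbb E\omega^2\le4\kappa^2$. ∎

**Lemma 5** (All rounds)**.** *Put $B:=Y^\top AY$. The shares used by Algorithm 3.2 total at most $4\theta_0$, and its output satisfies*
$$\mathbb E\big[\lambda_1(B)-x^\top Bx\big]+\mathbb E|\hat\beta-\lambda_1(B)|\le C\kappa^4\Big(\frac{m\hat L}{\alpha n}\Big)^{1/2}.$$

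*Proof.* Number the rounds $k=0,1,\dots$, and count the final wave as one more round, with $\rho$ given by the same formula. Round $k$ uses total share at most $2\theta_02^{-k}$ and has $m'\le16^{-k}m$. Its value of $\rho$ is therefore at most $2^{-k/2}\theta_0^{-3/2}(m\hat L/(\alpha n))^{1/2}$. Summing Lemma 4 bounds $\mathbb E[\lambda_1(B)-\lambda_1(Q^\top BQ)]$ as required for the final $Q$.

The error $D$ of the final wave has dimension below $32$. By Lemma 2(b), the conditional mean of $\|D\|_F$ is at most $\sqrt{32}\,\kappa\rho$. Finally,
$$|\hat\beta-\lambda_1(Q^\top BQ)|\le\|D\|_F,\qquad x^\top Bx\ge\lambda_1(Q^\top BQ)-2\|D\|_F .\qquad∎$$

### A.3 Rate of convergence

**Lemma 6** (Compression)**.** *Consider a sequence with $\varepsilon\to0$. Let $\hat\lambda$ be nonrandom with $\hat\lambda^2/\lambda^2\in[1/2,2]$, and form $T$ as in step (iii) of Algorithm 3.3. Then, uniformly in $\hat\lambda$:*

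*(a) $\operatorname{rank}T=O_p(n\bar d/\lambda^2)$.*

*(b) $\lambda_1(TAT)\le\lambda$ and $\lambda_2(TAT)\le(1-\delta/2)\lambda$.*

*(c) Some random unit vector $w$ satisfies $\|w-v\|_2=O_p(\varepsilon)$ and $\|(TAT-\lambda I)w\|_2=O_p(\varepsilon^2\lambda)$.*

*Proof.* (a) The matrix $M$ is positive semidefinite, and $T$ annihilates its eigenvectors with eigenvalue at most $\lambda^2/16$. Thus $\operatorname{rank}T\le16\operatorname{tr}M/\lambda^2$. Apply Lemma 2(a).

(b) The first bound holds because $T$ is a contraction. If $y\perp Tv$, then $Ty\perp v$, so
$$y^\top TATy\le\max\{\lambda_2(A),0\}\|y\|_2^2\le(1-\delta/2)\lambda\|y\|_2^2 .$$
The second bound follows from the Courant–Fischer theorem.

(c) Divide $A$ by $\lambda$, and $M$ and $\Delta$ by $\lambda^2$, so that $Av=v$. Then $T=f(M)$, where $f(t):=\chi(at)$ for some $a\in[4,16]$. Put $\psi(t):=(f(t)-1)/(t-1)$ for $t<1/2$ and $\psi(t):=0$ otherwise. This function is smooth, satisfies $|\psi|\le2$, and equals $1/(1-t)$ for $t\le0$. Hence $[f]+[\psi]\le C$. Put $T_0:=f(A^2)$ and $A_0:=T_0AT_0$.

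Fix $K\ge1$ and let $\mathcal F$ be the event that this wave's $\hat L$ is at most $KL$. Write $y\approx y'$ when $\|\mathbf 1_{\mathcal F}(y-y')\|_{L^2}\le CK^{3/2}\varepsilon^2$. Apply Lemma 3 to the vector $\mathbf 1_{\mathcal F}\Phi\Delta v$, and then apply Lemma 2(c). For every fixed $\Phi$ of bounded norm, this gives
$$T\Phi\Delta v\approx T_0\Phi\Delta v,\qquad \psi(M)\Delta v\approx\psi(A^2)\Delta v=:h.\tag{15}$$
Since $(M-I)v=\Delta v$, we have $Tv=v+\psi(M)\Delta v\approx v+h$. Using (15) again,
$$TATv\approx Tv+TAh\approx v+(I+T_0A)h.\tag{16}$$

It remains to absorb the first-order term in (16). Define
$$\phi(t):=\frac{(1+tf(t^2))\,\psi(t^2)}{1-tf(t^2)^2}\quad\text{if }t^2<\tfrac12,\qquad \phi(t):=0\quad\text{otherwise}.$$
The denominator is at least $1-2^{-1/2}$, so $|\phi|\le C$ whatever the value of $\delta$. The vector $c:=\phi(A)\Delta v$ satisfies $(I-A_0)c=(I+T_0A)h$, and $\|c\|_{L^2}\le C\varepsilon$ by Lemma 2(a). Two applications of (15) give $TATc\approx A_0c$. Adding this to (16),
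$$TAT(v+c)\approx v+(I-A_0)c+A_0c=v+c .$$
By Lemma 1, $\mathbb P(\mathcal F^c)\le C/K$. Since $K$ is arbitrary, $w:=(v+c)/\|v+c\|_2$ has the stated properties. ∎

**Proof of Theorem 1.** Consider first any sequence of networks and sampling fractions with $\varepsilon\to0$. Then $\alpha n\ge\alpha\lambda\ge1/\varepsilon\to\infty$.

*Budget.* Run the algorithm without its budget cap. It uses three single waves and three eliminations, so its shares total at most $15\theta_0=1/6$. The number of draws is a sum of conditionally Poisson counts whose conditional means total at most $\alpha n/2$. Subtracting these means leaves a martingale with variance at most $\alpha n/2$. By Chebyshev's inequality, the cap binds with probability at most $2/(\alpha n)\to0$, and it can be ignored.

*Scale.* By Lemma 1, $\hat L=O_p(L)$ and $\kappa=O_p(1)$. By Lemma 5, applied conditionally, an elimination on $m$ columns therefore has errors
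$$O_p\big((mL/(\alpha n))^{1/2}\big).\tag{17}$$
In step (ii), $m\le\sum_jN_j=O_p(\alpha n)$, so (17) is $O_p(\varepsilon\lambda)$. By Lemma 2(a), the range of $M$ contains $Mv/\lambda^2=v+O_p(\varepsilon)$. Hence $\hat\lambda/\lambda\to1$ in probability. The wave in step (iii) is independent of $\hat\lambda$, so Lemma 6 applies conditionally.

*Search.* Put $B:=X^\top TATX$, with top eigenvalues $\beta_1\ge\beta_2$ and unit top eigenvector $u$. Then $TAT=XBX^\top$. By Lemma 6, $\beta_2\le(1-\delta/2)\lambda$ and $\beta_1=\lambda-O_p(\varepsilon^2\lambda)$. With probability tending to one, $Xu$ is a top eigenvector of $TAT$.

Since $n\bar d\ge\lambda^2$, the dimension of $B$ is $O_p(n\bar d/\lambda^2)$. In step (iv), the error (17) is thus $O_p(L/\lambda)=O_p(\varepsilon^2\lambda)$. This proves the claim about $\check\lambda$, and it gives $\beta_1-x^\top Bx=O_p(\varepsilon^2\lambda)$. Interlacing and Ky Fan's inequality give
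$$\beta_2\le\lambda_1(X_\perp^\top BX_\perp)\le\beta_2+\beta_1-x^\top Bx .$$
Hence $\hat\beta_i-\beta_i=O_p(\varepsilon^2\lambda)$ for $i=1,2$.

*Refinement.* Now assume that $s_n\to0$. With probability tending to one, $g:=\beta_1-\beta_2\ge\delta\lambda/4$ and $|\hat\beta_i-\beta_i|\le g/10$ for $i=1,2$. On this event $\varphi(B)=uu^\top$ and $[\varphi]\le C/(\delta\lambda)$. Also,
$$1-(u^\top x)^2\le(\beta_1-x^\top Bx)/g=o_p(1).$$
Apply Lemmas 3 and 2(b) to the last wave, conditionally on the past. They give
$$\|\varphi(\hat B)x-(u^\top x)u\|_2=O_p(\varepsilon^2/\delta).$$
Thus $z/\|z\|_2$ is within $O_p(\varepsilon^2/\delta)$ of $\pm Xu$. By (7) and Lemma 6, $Xu$ is within $O_p(\varepsilon^2/\delta)$ of $\pm w$, and $w$ is within $O_p(\varepsilon)$ of $v$. Taking absolute values cannot increase the distance to the nonnegative vector $v$. Hence $\|\check v-v\|_2=O_p(s_n)$.

*Uniformity.* Suppose that no $K_\eta$ exists. Then for each integer $k$ some network and sampling fraction satisfy $\mathbb P(\|\check v-v\|_2>ks_n)>\eta$. The error never exceeds $\sqrt2$, so $s_n\to0$ along this sequence. This contradicts the previous paragraph. Finally, (4) follows from $L\le2\bar d/\alpha^2$. ∎

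### A.4 Lower bound

The first lemma is the antichain argument of Erdős (1945).

**Lemma 7** (Anti-concentration)**.** *Suppose that $h:\{0,1\}^m\to\mathbb R$ increases by at least $w>0$ whenever one coordinate changes from $0$ to $1$. Under the uniform distribution, $\mathbb P(|h-h_0|\le x)\le(2x/w+1)/\sqrt m$ for all $h_0\in\mathbb R$ and $x\ge0$.*

*Proof.* Cover $[h_0-x,h_0+x]$ by at most $2x/w+1$ half-open intervals of length $w$. The preimage of each is an antichain. By Sperner's theorem, an antichain has probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$. ∎

*Parameters.* Put $b:=(1-\alpha)/8$. Choose constants in the following order: a small $\eta\le1/320$ depending on $b$, a large $t_0\ge552$, a small $c_1$, and a large $C_0$. Let $k:=\lfloor\eta d_0\rfloor$. Let $N$ be an even integer in $[nk/(4\lambda_0^2),\,nk/(2\lambda_0^2)]$, which exists by (6). Put
$$\ell:=n/N,\qquad t:=\lceil t_0\max\{1,\delta_0\ell\}\rceil,\qquad \bar\ell:=\ell-k-3t/2 .$$
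For large $C_0$, the numbers $k$, $N$, and $\lambda_0$ are as large as needed, and
$$2\lambda_0^2\le k\ell\le4\lambda_0^2,\qquad k\le\eta\lambda_0,\qquad 3\lambda_0\le\ell,\qquad \max\{k,t\}\le\eta\ell.\tag{18}$$

*Networks.* For every even $N$ there is a $3$-regular bipartite multigraph on $N$ vertices whose adjacency matrix $\Gamma$ satisfies $\lambda_2(\Gamma)\le2\sqrt2$ (Marcus et al., 2018). Its Laplacian $\mathcal L:=3I-\Gamma$ annihilates $\mathbf 1$, and all its other eigenvalues lie in $[1/6,6]$. Assign the households three roles.

- Each vertex $a$ of the multigraph is a *community* with $k$ *hubs*.
- Each edge of the multigraph has $t$ *bridges*, each linked to all hubs of its two communities.
- The remaining households are *members*. Community $a$ has $\ell_a\in\{\lfloor\bar\ell\rfloor,\lceil\bar\ell\rceil\}$ members, each linked to all of its hubs.

Within each community, fix $\lfloor\bar\ell/k\rfloor$ disjoint *cells* of $k$ members. At most $4\eta n$ households lie outside the cells. The only further links, and the only unknown ones, join pairs within a cell. Let $R$ be their adjacency matrix on the non-hubs. Its row sums are below $k$.

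For $\nu\ge\lambda_0/2$, define
$$g(\nu):=(I-R/\nu)^{-1}\mathbf 1,\qquad \phi_a(\nu):=\sum_{i\text{ member of }a}(g_i(\nu)-1).$$
Both $\phi_a$ and the entries $g_i$ of its members depend only on the links in community $a$. The Neumann series gives
$$1\le g_i\le2,\qquad 0\le-g_i'\le16k/\lambda_0^2,\qquad 0\le-\phi_a'\le64.\tag{19}$$
Adding a link $ij$ in community $a$ changes $(R,g)$ to $(R^+,g^+)$, where
$$g^+-g=\nu^{-1}(I-R^+/\nu)^{-1}(g_je_i+g_ie_j)$$
and $e_i,e_j$ are standard basis vectors. Thus $g_i$ increases by at least $1/\nu$, and $\phi_a$ increases by $(g_i^+g_j+g_j^+g_i)/\nu\in[2/\nu,8/\nu]$.

*Prior.* First decide all pairs within cells by independent fair coins. The mean $\bar\phi(\nu)$ of $\phi_a(\nu)$ is the same for all $a$ and lies in $[0,\ell]$. By (18) and continuity, some $\nu_*\in[\lambda_0,3\lambda_0]$ solves
$$\nu_*^2/k=\bar\ell+6t+\bar\phi(\nu_*).$$
A community has at most $k\ell/2\le2\lambda_0^2$ coins. The inequality of Efron and Stein (1981) bounds the variance of a function of fair coins by one quarter of the sum of its expected squared increments. Hence $\operatorname{Var}\phi_a(\nu_*)\le32$, and the event
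$$\Omega_a:=\{|\phi_a(\nu_*)-\bar\phi(\nu_*)|\le8\}$$
has probability at least $1/2$. Under the *prior*, the communities are independent, and the coins of community $a$ are conditioned on $\Omega_a$.

Define $D(\nu):=\operatorname{diag}\big(\ell_a+\phi_a(\nu)+6t-\nu^2/k\big)$.

**Lemma 8** (Spectrum of the hard networks)**.** *Every network in the support of the prior lies in $\mathcal G(n,d_0,\lambda_0,\delta_0)$ and satisfies $|\lambda-\nu_*|\le5k/\lambda_0\le5\eta$ and $\|D(\lambda)\|_{\rm op}\le19$. The hubs of community $a$ share one centrality $y_a$, and*
$$t\mathcal Ly=D(\lambda)y,\qquad v_i=\frac k\lambda\,g_i(\lambda)\,y_a\quad\text{for each member }i\text{ of }a.\tag{20}$$
*The mean $\bar y$ of the $y_a$ satisfies $Nk\bar y^2\ge1/4$ and $\|y-\bar y\mathbf 1\|_2\le(120/t)\sqrt N\,\bar y$.*

*Proof.* The network is connected and has at most $2kn$ links, so $\bar d\le4k\le d_0$. Let $Z$ be the $0$–$1$ matrix that records, for each non-hub, the communities to whose hubs it is linked. Then $Z^\top Z=\operatorname{diag}(\ell_a)+t(3I+\Gamma)$. By (18),
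$$\lambda_0\le\sqrt{k\ell_a}\le\lambda\le\sqrt{k(\ell+6t)}+k\le3\lambda_0 .$$

For $\nu\ge\lambda_0/2$, the matrix $\nu I-R$ is positive definite, and
$$Z^\top(I-R/\nu)^{-1}Z-(\nu^2/k)I=D(\nu)-t\mathcal L.\tag{21}$$
Consider the Schur complement of $\nu I-R$ in $\nu I-A$. On hub vectors that are constant within communities, it acts as $-k/\nu$ times (21). On their orthogonal complement, it acts as $\nu I$. By Sylvester's law of inertia, the numbers of eigenvalues of $A$ above $\nu$ and equal to $\nu$ are the numbers of positive and zero eigenvalues of (21), respectively.

In particular, $\lambda_1(D(\lambda)-t\mathcal L)=0$, so $D(\lambda)$ is neither positive nor negative definite. The prior ensures that $\|D(\nu_*)\|_{\rm op}\le9$, and each $\phi_a$ is nonincreasing. Hence $|\lambda^2-\nu_*^2|\le9k$. This gives the bound on $|\lambda-\nu_*|$. With (19), it also gives $\|D(\lambda)\|_{\rm op}\le18+320\eta\le19$.

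At $\nu=(1-\delta_0)\lambda$, the entries of $D(\nu)$ are at most
$$19+64\delta_0\lambda+2\delta_0\lambda^2/k\le19+73\delta_0\ell\le t/6 .$$
Then (21) has at most one positive eigenvalue, so $\delta\ge\delta_0$.

Hubs of one community have the same neighbors and hence the same centrality. Let $z$ be the restriction of $v$ to the non-hubs. The eigenvector equation reads $(\lambda I-R)z=kZy$ and $\lambda y=Z^\top z$, which gives (20). It also gives
$$\lambda k\|y\|_2^2=z^\top(\lambda I-R)z\ge\lambda\|z\|_2^2/2,$$
so $k\|y\|_2^2\ge1/3$. Finally, $\|y-\bar y\mathbf 1\|_2\le6\|\mathcal Ly\|_2\le114\|y\|_2/t$. Since $t\ge552$, we get $N\bar y^2\ge0.95\|y\|_2^2$, and the last two claims follow. ∎

**Proof of Theorem 2.** The proof turns an accurate estimate of $v$ into many accurate guesses of $\phi_a(\nu_*)$ or $g_i(\nu_*)$. It then shows that so many accurate guesses are unlikely.

*Step 1: guesses.* Let $\tilde y_a$ be the average of $\tilde v$ over the hubs of $a$. Take community indices modulo $N$, and set a ratio to zero when its denominator vanishes. For a community $a$ and a member $i$ of $a$, define
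$$\tilde D_a:=\frac{t(\mathcal L\tilde y)_a}{\tilde y_a},\qquad \tilde\phi_a:=\tilde D_a-\tilde D_{a+1}-\ell_a+\ell_{a+1}+\phi_{a+1}(\nu_*),\qquad \tilde g_i:=\frac{\nu_*\tilde v_i}{k\tilde y_a}.$$
These are functions of the record and of the links outside community $a$. Call $a$ *accurate* if $|\tilde\phi_a-\phi_a(\nu_*)|\le642\eta$. Call $i$ *accurate* if $|\tilde g_i-g_i(\nu_*)|\le12\eta\sqrt k/\lambda_0$.

Suppose that $\|\tilde v-v\|_2\le\tau\le c_1$. By Lemma 8,
$$\|\tilde y-y\|_2\le\tau/\sqrt k\le2\tau\sqrt N\,\bar y .$$
Hence $\tilde y_a\ge\bar y/2$ for all but at most $4(120/t+2\tau)^2N\le\eta N/2$ communities.

Take first $\tau=c_1/t$. By (20),
$$\tilde y_a\big(\tilde D_a-D_{aa}(\lambda)\big)=\big[(t\mathcal L-D(\lambda))(\tilde y-y)\big]_a .$$
The matrix has norm at most $7t$, so the squares of these numbers sum to at most $196c_1^2N\bar y^2$. For small $c_1$, all but at most $\eta N$ communities therefore satisfy $|\tilde D_a-D_{aa}(\lambda)|\le\eta$. Also, $|\phi_a(\lambda)-\phi_a(\nu_*)|\le320\eta$ by (19). Thus
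$$\|\tilde v-v\|_2\le c_1/t\quad\Longrightarrow\quad\text{at most }2\eta N\text{ communities are inaccurate.}\tag{22}$$

Take next $\tau=c_1\sqrt k/\lambda_0$, and put $g_i^*:=\nu_*g_i(\lambda)/\lambda\le3$. By Lemma 8 and (19),
$$|g_i^*-g_i(\nu_*)|\le11k/\lambda_0^2\le11\eta\sqrt k/\lambda_0 .$$
By (20),
$$\tilde y_a(\tilde g_i-g_i^*)=(\nu_*/k)(\tilde v_i-v_i)-g_i^*(\tilde y_a-y_a).$$
The squares of these numbers sum over all members to at most
$$18\lambda_0^2\tau^2/k^2+18\ell\tau^2/k\le27\ell\tau^2/k\le108\,n\bar y^2\tau^2 .$$
The communities with $\tilde y_a<\bar y/2$ contain at most $\eta n/2$ members. For small $c_1$, it follows that
$$\|\tilde v-v\|_2\le c_1\sqrt k/\lambda_0\quad\Longrightarrow\quad\text{at most }\eta n\text{ members are inaccurate.}\tag{23}$$

*Step 2: unobserved pairs.* At least $n-\lceil\alpha n\rceil-4\eta n\ge4bn$ households in cells are not interviewed. Call such a household *hidden* if its cell has at least $bk$ uninterviewed members. Call a community *hidden* if it has at least $b\ell$ hidden members. On every realization there are at least $3bn$ hidden members, and hence at least $2bN$ hidden communities.

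A hidden member belongs to at least $bk-1\ge bk/2$ unobserved pairs within its cell. A hidden community has at least $b^2k\ell/4\ge b^2\lambda_0^2/2$ such pairs.

*Step 3: probability of an accurate guess.* Fix $a$. Let $\mathbb P_a$ be the prior with the conditioning on $\Omega_a$ removed, so that $\mathbb P\le2\mathbb P_a$. Given the seed, the event that the survey produces a particular record restricts only the observed pairs. Under $\mathbb P_a$, the unobserved pairs in the cells of $a$ are therefore independent fair coins, conditionally on the record and on the links outside $a$. This conditioning also fixes the guesses and determines who is hidden.

Lemma 7 with $w=2/(3\lambda_0)$ gives
$$\mathbb P(a\text{ is hidden and accurate})\le\frac{2\,(1926\,\eta\lambda_0+1)}{b\lambda_0/\sqrt2}\le\frac b2 .$$
For a member $i$ of $a$, condition in addition on all pairs that do not contain $i$. Lemma 7 with $w=1/(3\lambda_0)$ gives
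$$\mathbb P(i\text{ is hidden and accurate})\le\frac{2\,(72\,\eta\sqrt k+1)}{\sqrt{bk/2}}\le\frac b2 .$$
In both displays, the last inequality holds for small $\eta$ and large $C_0$.

*Step 4: conclusion.* On the event in (22), at least $2bN-2\eta N\ge bN$ communities are hidden and accurate. The expected number of such communities is at most $bN/2$, so the event has probability at most $1/2$. The same argument, with at least $bn$ members against an expectation of at most $bn/2$, applies to (23). Under the prior, therefore,
$$\mathbb P\big(\|\tilde v-v\|_2>c_1\max\{1/t,\sqrt k/\lambda_0\}\big)\ge1/2 ,$$
and some network in its support satisfies the same inequality. The theorem follows from $k\ge\eta d_0/2$ and
$$\frac1t\ge\frac1{2t_0}\min\Big\{1,\frac k{4\delta_0\lambda_0^2}\Big\}.\qquad∎$$

### A.5 Sequential sampling

The next lemma splits a second eigenvector by sign, a device of Fiedler (1975).

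**Lemma 9** (Gap after deleting links)**.** *If $\hat A$ is symmetric and $0\le\hat A\le A$ entrywise, then $\lambda-\lambda_2(\hat A)\ge\delta\lambda/2$.*

*Proof.* Let $\hat v\ge0$ be a top eigenvector of $\hat A$, and let $y\perp\hat v$ be an eigenvector for $\lambda_2(\hat A)$. If $y$ has entries of both signs, its positive and negative parts satisfy
$$y_\pm^\top\hat Ay_\pm=\lambda_2(\hat A)\|y_\pm\|_2^2+y_+^\top\hat Ay_-\ge\lambda_2(\hat A)\|y_\pm\|_2^2 .$$
Otherwise use $|y|$ and $\hat v$. In either case, two orthogonal nonnegative vectors have Rayleigh quotients at least $\lambda_2(\hat A)$ for $\hat A$, and hence for $A$. Ky Fan's inequality gives $2\lambda_2(\hat A)\le\lambda+\lambda_2(A)$. ∎

**Proof of Theorem 3.** Since $\|\hat v-v\|_2^2\le2$, assume that $r_n\le1$. Put $\pi_i:=d_i/(n\bar d)$ and $m:=\lceil\alpha n/2\rceil$. Let $\sigma$ be uniform on $\{0,\dots,m-1\}$ and independent of the walk.

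The density of $H_0$ with respect to $\pi$ is $f_0(i)=\bar d/d_i$, and $\|f_0\|_{L^2(\pi)}^2\le\bar d$. By reversibility, the density of $H_\sigma$ is $f=m^{-1}\sum_{s<m}P^sf_0$. Every eigenvalue $x\ne1$ of $P$ satisfies $|m^{-1}\sum_{s<m}x^s|\le2/(m\gamma)$. Using $\delta\lambda\le2n$ and $\bar d\ge1$,
$$\|f\|_{L^2(\pi)}\le1+\frac{4\sqrt{\bar d}}{\alpha\gamma n}\le1+8r_n\le9 .$$

The rest of the argument follows Lemmas 2 and 3 of Xu (2026), started at time $\sigma$. Let $J$ be a proper subset of $V$, and let $\mathcal A_{ij}:=A_{ij}/\sqrt{d_id_j}$. A unit vector $y$ that vanishes on $J$ satisfies
$$y^\top\mathcal Ay\le1-\gamma+\gamma\Big(\sum_iy_i\sqrt{\pi_i}\Big)^2\le1-\gamma\pi(J).$$
The restriction $\mathcal A'$ of $\mathcal A$ to $V\setminus J$ is nonnegative, so $0\le\|\mathcal A'\|_{\rm op}\le1-\gamma\pi(J)$.

Since $2m-1\le\lceil\alpha n\rceil$, the sample contains $H_\sigma,\dots,H_{\sigma+m-1}$. Put $c:=\alpha\gamma/(2\bar d)$. With all vectors restricted to $V\setminus J$,
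$$\mathbb P(J\cap S=\emptyset)\le(f\sqrt\pi)^\top(\mathcal A')^{m-1}\sqrt\pi\le9(1-\gamma\pi(J))^{m-1}\le9e\cdot\exp\Big(-c\sum_{j\in J}d_j\Big).$$
The final bound is trivial for $J=V$. The Cauchy–Schwarz inequality and $\sup_{x\ge0}xe^{-cx}=1/(ce)$ now give
$$\mathbb E\|(A-\hat A)v\|_2^2\le\sum_jv_j^2\sum_iA_{ij}\,d_i\,\mathbb P(i,j\notin S)\le\frac{9e}{(ce)^2}=\frac{36}{e}\Big(\frac{\bar d}{\alpha\gamma}\Big)^2 .$$
Both $v$ and $\hat v$ are nonnegative, so (7) and Lemma 9 yield
$$\mathbb E\|\hat v-v\|_2^2\le\frac{8\,\mathbb E\|(A-\hat A)v\|_2^2}{(\delta\lambda)^2}\le\frac{288}{e}\,r_n^2\le106\,r_n^2 .\qquad∎$$
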